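# The Price of Non-Stationarity in Quantized Quickest Mean Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of an increase in the mean of independent bounded observations is studied when a sensor must compress each observation to one of $k$ symbols. The pre-change distribution is known, and only a lower bound on the post-change means is given. Without quantization, non-stationarity of the post-change distributions is known to cost nothing to first order. It is shown that this fails for every finite $k$. The first-order minimax delay is determined in both the stationary and the non-stationary case, over all randomized and time-varying quantizers. Stochastic rounding is optimal in the non-stationary case, and a compander with periodic dither suffices in the stationary case. For one-bit messages both delays are found explicitly. As $k$ grows, non-stationarity is shown to require $\sqrt2$ times as many symbols, that is, half a bit more per observation. At low resolution, in contrast, no fixed number of extra bits is enough for all pre-change distributions.

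## I. Introduction

In quickest change detection, an alarm must be raised soon after the distribution of a data stream changes, while false alarms are kept rare [2], [3]. Liang and Veeravalli [1] studied a non-parametric version. The pre-change distribution $P_0$ is known, and the post-change distributions are only required to have means at least $\eta$. They showed that a CuSum test built on an exponential tilt of $P_0$ is asymptotically minimax. Its first-order delay is the same whether the post-change distribution is fixed or varies arbitrarily in time. They named sensor networks as a direction for further work.

We ask whether non-stationarity is still free when the observations are quantized. The question arises because a constraint on the mean interacts badly with quantization. Given any deterministic quantizer, one can raise the mean by moving probability inside its cells, and the messages will not change in distribution. When the mean gap is small, the sensor must therefore either randomize or vary its quantizer over time. We show that varying it is strictly better, but only against a stationary change.

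Decentralized change detection with known distributions is well understood [4], [5]. For sensors without memory, a fixed likelihood-ratio quantizer [6] is asymptotically optimal. Robust decentralized testing was solved under joint stochastic boundedness in [7], and other classes are considered in [8]. Wang and Mei [9] use randomized maximin quantizers for finitely many hypotheses. Recently, Xie and Cardone [10] treated one-bit change detection in parametric models, and Ram and Ramdas [11] obtained sharp delays for bounded means without quantization. To our knowledge, the minimax delay for a quantized mean class has not been determined for any $k$.

A second line of work concerns unbiased quantization under squared error. It includes dithering [12], optimal grids for stochastic rounding [13], the use of shared randomness [14], [15], dithered companders (see, e.g., [16]), and the exact one-bit problem [17]. It is classical that stochastic rounding has twice the average squared error of subtractive dither on a fine grid. This is the source of our half bit. What we add is that these two schemes are forced by the two detection problems, with converses over all quantizer sequences and stopping rules. A related separation between shared and private randomness appears in adversarial channel testing [18].

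The main results are the following.

1. We determine the first-order minimax delay for non-stationary changes and show that stochastic rounding attains it (Theorem III.1).
2. We determine it for stationary changes and show that periodically dithered companders approach it (Theorem III.2).
3. We prove that the first delay is strictly larger than the second, for every $k$, $P_0$ and $\eta$ (Theorem IV.1).
4. We solve the one-bit case explicitly. The least favorable distribution is a distortion of the tail of $P_0$ rather than its exponential tilt (Theorem IV.2).
5. We show that the price of non-stationarity tends to half a bit as $k\to\infty$, but has no bound uniform in $P_0$ and $\eta$ (Theorems IV.5 and IV.6).

Section II gives the model and four lemmas. Section III finds the two delays, and Section IV compares them. Section V contains an example and extensions, and Section VI concludes.

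## II. Quickest Change Detection From Quantized Observations

Let $X_1,X_2,\dots\in[0,1]$ be independent. Before an unknown time $\nu$ they have distribution $P_0$, whose density $p_0$ is continuous on $[0,1]$ and positive on $(0,1)$. Let $\mu_0$ and $\sigma_0^2$ be its mean and variance, and write $\mathbb E_0$ for expectation when $X\sim P_0$. For $t\ge\nu$, the distribution $P_{1,t}$ of $X_t$ belongs to
$$\mathcal M_1:=\{P:\ P\text{ has a density on }[0,1],\ \mathbb E^P[X]\ge\eta\},\qquad \mu_0<\eta<1 .$$

Let $\kappa_0(\lambda):=\ln\mathbb E_0[e^{\lambda X}]$, and let $\lambda^*>0$ solve $\kappa_0'(\lambda^*)=\eta$. The tilted distribution $\tilde P_1$ of [1] and its divergence from $P_0$ are given by
$$\tilde p_1(x)=p_0(x)e^{\lambda^*x-\kappa_0(\lambda^*)},\qquad I:=D(\tilde P_1\|P_0)=\lambda^*\eta-\kappa_0(\lambda^*).$$
Without quantization, the minimax delay at false alarm rate $\alpha$ is $(1+o(1))|\ln\alpha|/I$ [1].

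**Definition II.1.** For $k\ge2$, a *$k$-level quantizer* is a Markov kernel $Q$ from $[0,1]$ to $\{0,\dots,k-1\}$. A *policy* consists of a deterministic sequence $Q_1,Q_2,\dots$ of such quantizers and a stopping time $\tau$ of the messages $U_t\sim Q_t(\cdot|X_t)$, which are drawn independently.

Thus the sensor has a clock and private randomness, but no memory or feedback. We use Lorden's delay
$$\mathrm{WADD}:=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu\big[(\tau-\nu+1)^+\mid U_1,\dots,U_{\nu-1}\big].$$
The non-stationary minimax delay is
$$W_k^{\mathrm N}(\alpha):=\inf_{\text{policies}:\ \mathbb E_\infty[\tau]\ge1/\alpha}\ \ \sup_{P_{1,t}\in\mathcal M_1,\ \forall t}\mathrm{WADD}.$$
The stationary minimax delay $W_k^{\mathrm S}(\alpha)$ is defined in the same way, with $P_{1,t}$ constant in $t$.

Let $PQ$ be the distribution of the message when $X\sim P$, and put $D_Q(P):=D(PQ\|P_0Q)$. With $Q$ ranging over $k$-level quantizers, define
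$$I_k^{\mathrm N}:=\sup_Q\inf_{P\in\mathcal M_1}D_Q(P),\qquad I_k^{\mathrm S}:=\inf_{P\in\mathcal M_1}\sup_QD_Q(P).$$
Both are nondecreasing in $k$, and $I_k^{\mathrm N}\le I_k^{\mathrm S}\le I$. We write $d(q\|p)$ for the divergence between Bernoulli distributions, and note that
$$d(q\|p)\ge q\ln(1/p)-\ln2.\tag{1}$$

The next four lemmas are variants of standard facts. The first two convert information into delay, following [3]. The third bounds the information from below, and the fourth is a case of [6].

**Lemma II.1.** Suppose $\mathbb E_\infty[\tau]\ge1/\alpha$ and $D_{Q_t}(P_{1,t})\le r$ for all $t$, where $r>0$. Then $\mathrm{WADD}\ge(1-o(1))|\ln\alpha|/r$ as $\alpha\to0$, where $o(1)$ depends only on $\alpha$ and $r$.

**Lemma II.2.** Let the scores $Y_t=\ell_t(U_t)$ satisfy $|Y_t|\le C$ and $\mathbb E_\infty[e^{Y_t}]\le1$. Then the CuSum test
$$\tau=\inf\Big\{t:\max_{j\le t}\textstyle\sum_{i=j}^tY_i\ge|\ln\alpha|\Big\}$$
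has $\mathbb E_\infty[\tau]\ge1/\alpha$. If every $m$ consecutive post-change scores have total mean at least $mr>0$, then $\mathrm{WADD}\le(|\ln\alpha|+mC)/r$.

**Lemma II.3.** Let $\omega$ be independent of $X$, and let $U$ be the output of a $k$-level quantizer $Q_\omega$. Let $A$ be a bounded function of $(\omega,U)$ with $\mathbb E[A|X=x]\ge x$ for all $x$. Then, for every $\lambda\ge0$,
$$I_k^{\mathrm S}\ge\lambda\eta-\ln\mathbb E_0[e^{\lambda A}].$$
If $\omega$ is constant, the same bound holds for $I_k^{\mathrm N}$.

**Lemma II.4.** Let $L=dP/dP_0$ be bounded away from $0$ and $\infty$. For every $k$-level quantizer $Q$, there is a deterministic $k$-level quantizer $Q'$ with $D_{Q'}(P)\ge D_Q(P)$ whose cells are preimages of intervals under $L$.

The proofs are in the appendix.

## III. The Two Minimax Delays

### A. Non-stationary Post-change Distributions

A *grid* is a vector $a$ with $0\le a_0\le\dots\le a_{k-1}=1$. The *stochastic rounding* $R_a(x)$ equals $a_0$ if $x\le a_0$. Otherwise it equals one of the two grid points enclosing $x$, chosen at random so that its mean is $x$. The function
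$$\psi_{a,\lambda}(x):=\mathbb E[e^{\lambda R_a(x)}]$$
is constant on $[0,a_0]$ and interpolates $e^{\lambda x}$ linearly between grid points.

**Theorem III.1.** As $\alpha\to0$, $W_k^{\mathrm N}(\alpha)=(1+o(1))|\ln\alpha|/I_k^{\mathrm N}$, and
$$I_k^{\mathrm N}=\max_{\lambda\ge0,\ a}\big\{\lambda\eta-\ln\mathbb E_0[\psi_{a,\lambda}(X)]\big\}>0.\tag{2}$$
For a maximizer $(\lambda,a)$, this delay is attained by sending $R_a(X_t)$ and running CuSum on the scores $\lambda R_a(X_t)-\ln\mathbb E_0[\psi_{a,\lambda}(X)]$.

*Proof.* The objective in (2) is continuous. It is at most $\lambda\eta-\kappa_0(\lambda)$, which tends to $-\infty$ as $\lambda\to\infty$. Hence it has a maximum $J$. The grid $\{0,1\}$ gives $J\ge d(\eta\|\mu_0)>0$, and Lemma II.3 gives $I_k^{\mathrm N}\ge J$.

For the reverse inequality, fix $Q$. Discard the symbols of probability zero under $P_0$, which also have probability zero under every $P\in\mathcal M_1$. We have
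$$D(q\|P_0Q)=\sup_\ell\Big\{\sum_jq_j\ell_j-\ln\mathbb E_0[e^{\ell_U}]\Big\}.$$
The expression in braces is continuous, linear in $q$ and concave in $\ell$. The closure of $\{PQ:P\in\mathcal M_1\}$ is compact and convex. The minimax theorem therefore gives
$$\inf_{P\in\mathcal M_1}D_Q(P)=\sup_\ell\big\{\rho-\ln\mathbb E_0[e^{\ell_U}]\big\},\tag{3}$$
where $\rho:=\inf_{P\in\mathcal M_1}\mathbb E^P[s(X)]$ and $s(x):=\sum_jQ(j|x)\ell_j$.

Fix $\ell$. As a function of the mean threshold in $(-\infty,1)$, $\rho$ is finite, convex and nondecreasing. Let $\lambda\ge0$ be a subgradient at $\eta$. Then $\mathbb E^P[s(X)]\ge\rho+\lambda(\mathbb E^P[X]-\eta)$ for every $P$ with a density, so
$$s(x)\ge\rho+\lambda(x-\eta)\quad\text{for almost every }x.$$
If $\lambda=0$, the expression in braces in (3) is nonpositive by Jensen's inequality. If $\lambda>0$, put $b_j:=\eta+(\ell_j-\rho)/\lambda$. That expression then equals $\lambda\eta-\ln\mathbb E_0[e^{\lambda b_U}]$, and $\mathbb E[b_U|X=x]\ge x$ almost everywhere. In particular $\max_jb_j\ge1$.

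Clip the $b_j$ to $[0,1]$ and sort them, repeating points if necessary, to obtain a grid $a$. We claim that
$$\mathbb E[e^{\lambda b_U}|X=x]\ge\psi_{a,\lambda}(x)\quad\text{almost everywhere}.$$
If $0<x<a_0$, this holds because every $b_j\ge a_0$. If $x$ lies between consecutive grid points $a'<a''$, then no $b_j$ lies in $(a',a'')$. The secant of $e^{\lambda y}$ through $a'$ and $a''$ is increasing, and it is at most $e^{\lambda y}$ outside $(a',a'')$. Evaluating it at $b_U$ and taking expectations proves the claim. So (3) is at most $J$, which proves (2).

Finally, given any policy and $\epsilon>0$, choose for each $t$ a distribution $P_{1,t}\in\mathcal M_1$ with $D_{Q_t}(P_{1,t})\le I_k^{\mathrm N}+\epsilon$. Lemma II.1 gives the lower bound on the delay. Lemma II.2 with $m=1$ gives the upper bound. ∎

### B. Stationary Post-change Distribution

**Theorem III.2.** As $\alpha\to0$, $W_k^{\mathrm S}(\alpha)=(1+o(1))|\ln\alpha|/I_k^{\mathrm S}$. Moreover, for every $\delta\in(0,I_k^{\mathrm S})$ there are an integer $m$ and a nondecreasing function $G:[0,1]\to[0,k-1]$ with the following property. A CuSum test on the messages
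$$U_t=\Big\lfloor G(X_t)+\frac{t\bmod m}{m}\Big\rfloor\tag{4}$$
meets the false alarm constraint and has $\mathrm{WADD}\le|\ln\alpha|/(I_k^{\mathrm S}-\delta)+O(1)$, uniformly over stationary post-change distributions in $\mathcal M_1$.

The main work is in the next lemma, which is proved in the appendix.

**Lemma III.3.** For every $\delta>0$ there are $G$ and $m$ as in (4), a number $\lambda>0$, and $m$-periodic real scores $\ell_t$ with $\mathbb E_\infty[e^{\ell_t(U_t)}]=1$, such that
$$\frac1m\sum_{t=0}^{m-1}\ell_t\big(\lfloor G(x)+t/m\rfloor\big)\ge I_k^{\mathrm S}-\delta+\lambda(x-\eta)\quad\text{for all }x\in[0,1].\tag{5}$$

*Proof of Theorem III.2.* Choose $P\in\mathcal M_1$ with $\sup_QD_Q(P)\le I_k^{\mathrm S}+\epsilon$, and apply Lemma II.1 with $P_{1,t}\equiv P$. Letting $\epsilon\to0$ gives the lower bound. For the upper bound, integrate (5) against the post-change distribution, apply Lemma II.2, and let $\delta\to0$. ∎

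## IV. The Price of Non-Stationarity

**Theorem IV.1.** For every $k\ge2$,
$$\lim_{\alpha\to0}\frac{W_k^{\mathrm N}(\alpha)}{W_k^{\mathrm S}(\alpha)}=\frac{I_k^{\mathrm S}}{I_k^{\mathrm N}}>1 .$$

*Proof.* Let $(\lambda,a)$ attain (2). Since the maximum is positive, $\lambda>0$ and $a_0<1$. Realize the rounding with $\omega$ uniform on $[0,1)$: a point $x$ between consecutive grid points $a'<a''$ is rounded up when $\omega<(x-a')/(a''-a')$. The result $R$ is nonincreasing in $\omega$, and it is nonconstant in $\omega$ for almost every $x>a_0$.

Put $A_\theta:=R+\theta(\omega-\frac12)$, which satisfies the conditions of Lemma II.3. The derivative of $\mathbb E_0[e^{\lambda A_\theta}]$ at $\theta=0$ is $\lambda\,\mathbb E_0[e^{\lambda R}(\omega-\frac12)]<0$. A small $\theta>0$ therefore gives $I_k^{\mathrm S}>I_k^{\mathrm N}$. ∎

### A. One-Bit Messages

Let $\bar F(u):=P_0\{X>u\}$, and define
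$$g_r(p):=\max\{q\in[0,1]:d(q\|p)\le r\}.$$

**Theorem IV.2.** $I_2^{\mathrm S}$ is the unique solution $r$ of
$$\int_0^1g_r(\bar F(u))\,du=\eta.\tag{6}$$
The infimum defining $I_2^{\mathrm S}$ is attained by the distribution with tail $P^*\{X>u\}=g_r(\bar F(u))$. Furthermore,
$$I_2^{\mathrm N}=\max_{a\ge0:\ \mathbb E_0[\max(X,a)]\le\eta}\ d\Big(\frac{\eta-a}{1-a}\,\Big\|\,\frac{\mathbb E_0[(X-a)^+]}{1-a}\Big).\tag{7}$$

*Proof.* The set $\{(p,q):d(q\|p)\le r\}$ is closed and convex. Hence $g_r$ is concave and continuous on $[0,1]$. It is nondecreasing, with $g_r(0)=0$ and $g_r(1)=1$. As $r$ goes from $0$ to $\infty$, the left side of (6) increases continuously from $\mu_0$ to $1$. The increase is strict, because $g_r(p)$ is strictly increasing in $r$ while $0<p<e^{-r}$. So (6) has a unique solution $r$.

The distribution $P^*$ has mean $\eta$, and its likelihood ratio $g_r'(\bar F(x))$ is nondecreasing in $x$. Take any binary $Q$, and label its symbols so that $q:=P^*Q(1)\ge p:=P_0Q(1)$. By the Neyman–Pearson lemma, $q\le g_r(p)$. Thus $D_Q(P^*)\le r$.

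Conversely, suppose $\sup_QD_Q(P)=r'<r$. Threshold quantizers give $P\{X>u\}\le g_{r'}(\bar F(u))$ for all $u$. Integrating shows that $P$ has mean less than $\eta$. Hence $I_2^{\mathrm S}=r$.

Formula (7) is (2) for the grid $\{a,1\}$, after maximizing over $\lambda$. ∎

Following [1], put $\Delta:=(\eta-\mu_0)/2$. Without quantization, $I\sim2\Delta^2/\sigma_0^2$ as $\Delta\to0$. With one bit, the variance is replaced as follows.

**Corollary IV.3.** As $\Delta\to0$, $I_2^{\mathrm S}\sim2\Delta^2/\sigma_{\mathrm S}^2$ and $I_2^{\mathrm N}\sim2\Delta^2/\sigma_{\mathrm N}^2$, where
$$\sigma_{\mathrm S}:=\int_0^1\sqrt{\bar F(u)(1-\bar F(u))}\,du,\qquad\sigma_{\mathrm N}^2:=\mu_0(1-\mu_0).$$

*Proof.* The solution $r$ of (6) tends to $0$. The ratio $(g_r(p)-p)/\sqrt{2r}$ tends to $\sqrt{p(1-p)}$, and it lies in $[0,\frac12]$ by Pinsker's inequality. Dominated convergence in (6) gives $2\Delta\sim\sqrt{2r}\,\sigma_{\mathrm S}$.

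In (7), all feasible $a$ tend to $0$. The two arguments of $d$ tend to $\mu_0$ and differ by at most $2\Delta/(1-a)$, with equality at $a=0$. Now use $d(q\|p)\sim(q-p)^2/(2p(1-p))$. ∎

*Remark.* The constant $\sigma_{\mathrm S}^2$ belongs to the squared-error theory of one-bit unbiased compression (see [17]), and we do not claim it as new. The constant $\sigma_{\mathrm N}^2$ shows that, for small non-stationary changes, a one-bit sensor gains nothing from knowing more about $P_0$ than its mean.

### B. Many Levels

We use the following form of the usual high-resolution bound (cf. [19]).

**Lemma IV.4.** For each $k$, let $w_k$ be a nonnegative function of subintervals of $[0,1]$ such that splitting an interval never increases the total value. Suppose that, as $k\to\infty$,
$$w_k([u,v])=(c(u)+o(1))(v-u)^3$$
uniformly over $v-u\le k^{-1/2}$, where $c\ge0$ is continuous. Then every partition of $[0,1]$ into at most $k$ intervals $C$ satisfies
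$$k^2\sum_Cw_k(C)\ge\Big(\int_0^1c^{1/3}\Big)^3-o(1).$$

*Proof.* Add the cut points $j/\lceil\sqrt k\rceil$. This does not increase the sum, and it leaves $k'\le k+\sqrt k$ intervals of length at most $k^{-1/2}$. For these intervals, Hölder's inequality gives $\sum w_k\ge(\sum w_k^{1/3})^3/k'^2$. Up to $o(1)$, the sum $\sum w_k^{1/3}$ is a Riemann sum for $\int c^{1/3}$. ∎

**Theorem IV.5.** Let $\Gamma:=(\lambda^*)^2\big(\int_0^1\tilde p_1^{1/3}\big)^3$. As $k\to\infty$,
$$I-I_k^{\mathrm S}=\frac{\Gamma+o(1)}{24k^2},\qquad I-I_k^{\mathrm N}=\frac{\Gamma+o(1)}{12k^2}.\tag{8}$$
Consequently, the least $k'$ with $I_{k'}^{\mathrm N}\ge I_k^{\mathrm S}$ satisfies $\log_2k'-\log_2k\to\frac12$.

*Proof.* We first bound the two losses from above. Fix $n$ and divide $[0,1]$ into $n$ equal blocks, with $\tilde P_1$-probabilities $\pi_1,\dots,\pi_n$. Let $\gamma_i:=\pi_i^{1/3}/\sum_j\pi_j^{1/3}$. Divide block $i$ into $n_i:=\lfloor\gamma_i(k-n)\rfloor$ steps of length $h_i:=1/(nn_i)$. Then
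$$\lim_{k\to\infty}k^2\sum_i\pi_ih_i^2=\frac1{n^2}\Big(\sum_i\pi_i^{1/3}\Big)^3,\tag{9}$$
and the right side tends to $(\int\tilde p_1^{1/3})^3$ as $n\to\infty$.

*Stationary upper bound.* Let $\omega$ be uniform on $[0,1)$. For $x$ in block $i$, with left endpoint $y_i$, send $i$ together with $j:=\lfloor(x-y_i)/h_i+\omega\rfloor$. This uses at most $\sum_i(n_i+1)\le k$ symbols. Put $A:=y_i+h_i(j-\omega+\frac12)$. Given $X=x$, the error $A-x$ is uniform on $[-h_i/2,h_i/2]$. Lemma II.3 with $\lambda=\lambda^*$ gives
$$I-I_k^{\mathrm S}\le\ln\sum_i\pi_i\frac{\sinh(\lambda^*h_i/2)}{\lambda^*h_i/2}=\frac{(\lambda^*)^2}{24}\sum_i\pi_ih_i^2+o(k^{-2}).$$

*Non-stationary upper bound.* Let $\chi_{u,v}$ be the secant of $e^{\lambda x}$ through $u$ and $v$, and define
$$w^\lambda([u,v]):=e^{-\kappa_0(\lambda)}\int_u^v\big(\chi_{u,v}(x)-e^{\lambda x}\big)p_0(x)\,dx .$$
The difference in parentheses equals $\frac12\lambda^2e^{\lambda\zeta}(x-u)(v-x)$ for some $\zeta\in[u,v]$. Hence, uniformly in $u$, as $v-u\to0$ and $\lambda\to\lambda^*$,
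$$w^\lambda([u,v])=\Big(\frac{(\lambda^*)^2\tilde p_1(u)}{12}+o(1)\Big)(v-u)^3.\tag{10}$$
Use $\lambda^*$ and the grid of all step endpoints in (2). Summing over the steps $C$ gives
$$I-I_k^{\mathrm N}\le\ln\Big(1+\sum_Cw^{\lambda^*}(C)\Big)=\frac{(\lambda^*)^2}{12}\sum_i\pi_ih_i^2+o(k^{-2}).$$
By (9), letting $k\to\infty$ and then $n\to\infty$ proves both upper bounds in (8).

*Non-stationary lower bound.* Let $(\lambda_k,a)$ attain (2). The grid cuts $[0,1]$ into at most $k$ intervals $C$, and on each of them $\psi_{a,\lambda_k}$ is at least the secant. Therefore
$$I_k^{\mathrm N}\le\lambda_k\eta-\kappa_0(\lambda_k)-\ln\Big(1+\sum_Cw^{\lambda_k}(C)\Big).$$
The function $\lambda\eta-\kappa_0(\lambda)$ is strictly concave with maximum $I$, and we have shown that $I_k^{\mathrm N}\to I$. Hence $\lambda_k\to\lambda^*$, and $I-I_k^{\mathrm N}\ge\ln(1+\sum_Cw^{\lambda_k}(C))$. Splitting an interval lowers the secant, so (10) and Lemma IV.4 give the bound.

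*Stationary lower bound.* We have $I_k^{\mathrm S}\le\sup_QD_Q(\tilde P_1)$. By Lemma II.4, it suffices to consider partitions into at most $k$ intervals. For such a partition, $I-D_Q(\tilde P_1)=\sum_Cw(C)$, where
$$w(C):=\int_C\tilde p_1\ln\frac{\tilde p_1}{p_0}-\tilde P_1(C)\ln\frac{\tilde P_1(C)}{P_0(C)}=\tilde P_1(C)\ln\mathbb E^{\tilde P_1}\big[e^{-\lambda^*(X-\bar x_C)}\,\big|\,X\in C\big]$$
and $\bar x_C:=\mathbb E^{\tilde P_1}[X|X\in C]$. By the log-sum inequality, $w$ is nonnegative and its total does not increase under splitting. For $C=[u,u+h]$, Taylor expansion and the uniform continuity of $\tilde p_1$ give
$$w(C)=\frac{(\lambda^*)^2}2(1+O(h))\min_y\int_C(x-y)^2\tilde p_1(x)\,dx=\Big(\frac{(\lambda^*)^2\tilde p_1(u)}{24}+o(1)\Big)h^3 .$$
Lemma IV.4 completes the proof of (8).

Since $I_k^{\mathrm N}$ is nondecreasing in $k$, (8) implies $k'/k\to\sqrt2$. ∎

### C. No Uniform Bound at Low Resolution

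**Theorem IV.6.** For every $k\ge2$, the ratio $I_2^{\mathrm S}/I_k^{\mathrm N}$ is unbounded over pairs $(P_0,\eta)$.

*Proof.* Both quantities are invariant under rescaling, so we may work on $[0,M]$ with $M>1$. Let $P_0$ be the distribution with tail $e^{-u^2}$ on $[0,\infty)$, conditioned on $[0,M]$. Take $\eta=1$. Then $\bar F(u)\le e^{-u^2}$ and $\mu_0\le\sqrt\pi/2<1$.

By (1), $g_r(e^{-u^2})\le\min\{1,(r+\ln2)/u^2\}$. Dominated convergence gives an $r_0>0$ with $\int_0^\infty g_{r_0}(e^{-u^2})\,du<1$. By (6), $I_2^{\mathrm S}\ge r_0$ for every $M$.

It remains to show that $I_k^{\mathrm N}\to0$ as $M\to\infty$. Suppose instead that $I_k^{\mathrm N}\ge\delta>0$ along a sequence. The maximizers in (2) then satisfy $\lambda-\ln\mathbb E_0[e^{\lambda R}]\ge\delta$, where $R:=R_a(X)\ge0$. Thus $\lambda\ge\delta$ and $\mathbb E_0[e^{\lambda(R-1)}]\le1$. Jensen's inequality gives $\mathbb E_0[e^{\delta(R-1)}]\le1$.

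Pass to a subsequence along which each grid point converges in $[0,\infty]$, and let $B>0$ exceed all the finite limits. The top grid point is $M$, so there is a smallest grid point $a^+$ above $B$, and $a^+\to\infty$. Eventually every $x\in[B+1,B+2]$ is rounded to $a^+$ with probability at least $1/a^+$. Hence
$$\mathbb E_0[e^{\delta(R-1)}]\ge P_0\{B+1\le X\le B+2\}\,\frac{e^{\delta(a^+-1)}}{a^+}\to\infty,$$
a contradiction. ∎

## V. Example and Discussion

*A beta example.* The simulations in [1] use $P_0=\mathrm{Beta}(4,16)$, for which $\sigma_{\mathrm N}^2=21\sigma_0^2$. To bound $\sigma_{\mathrm S}$, let $Z$ and $Z'$ be independent standardized copies of $X$, with distribution function $F$ and kurtosis $K$. Then
$$\int F(1-F)\,dz=\tfrac12\mathbb E|Z-Z'|\le\frac1{\sqrt2},\qquad\int z^2F(1-F)\,dz\le\tfrac13\mathbb E|Z|^3\le\frac{\sqrt K}3 .$$
Apply the Cauchy–Schwarz inequality with weight $1+cz^2$ and optimize over $c>0$. This gives $\sigma_{\mathrm S}^2\le2\pi(K/18)^{1/4}\sigma_0^2$. Here $K<3.3$, so $\sigma_{\mathrm S}^2<4.2\sigma_0^2$.

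For small gaps, one-bit quantization thus multiplies the first-order delay by less than $4.2$ if the change is stationary. It multiplies it by $21$ if the change may be non-stationary.

*Several sensors.* Consider independent sensors with a common change-point, each with its own $P_0$, $\eta$, $k$ and post-change distributions. The divergences in Lemma II.1 add, and so do the scores in Lemma II.2. Theorems III.1 and III.2 therefore hold with the information numbers summed over the sensors, and the gap remains strict.

*Shared randomness.* Suppose the offset in (4) is drawn afresh at each time, uniformly from $\{0,1/m,\dots,(m-1)/m\}$, and is known to the detector. By (5), every score then has mean at least $I_k^{\mathrm S}-\delta$, even under a non-stationary change. The lower bound from Lemma II.1 is unchanged. So the price of non-stationarity is exactly the value of randomness shared between the sensor and the detector.

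## VI. Conclusion

We determined the first-order minimax delay for detecting a mean increase from $k$-level messages, for both stationary and non-stationary changes. The two delays agree without quantization but differ for every finite $k$. The difference is worth half a bit per observation at high resolution, and it can be worth arbitrarily many bits at low resolution.

The results concern sensors without memory or feedback. It would be useful to know how the gap closes when the sensor has a bounded number of memory states, and whether (6) has an equally explicit analogue for $k\ge3$.

## Appendix

**Proof of Lemma II.1.** Let $n:=\lceil|\ln\alpha|^2\rceil$, with $\alpha$ so small that $2n\alpha<1$. There is a $\nu$ with $\mathbb P_\infty\{\tau\ge\nu\}>0$ and
$$\mathbb P_\infty\{\tau<\nu+n\mid\tau\ge\nu\}\le2n\alpha .$$
Otherwise $\mathbb P_\infty\{\tau>jn\}\le(1-2n\alpha)^j$ for all $j$, which would give $\mathbb E_\infty[\tau]\le1/(2\alpha)$.

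Write $W:=\mathrm{WADD}$, which we may assume finite. Condition both $\mathbb P_\nu$ and $\mathbb P_\infty$ on $\{\tau\ge\nu\}$, and observe the messages up to time $\min(\tau,\nu+n-1)$. By the chain rule, the divergence between the two resulting distributions is at most $rW$. These messages determine the event $\{\tau<\nu+n\}$, whose conditional $\mathbb P_\nu$-probability is at least $1-W/n$.

Put $B:=\ln(1/(2n\alpha))$. Data processing and (1) give $rW\ge(1-W/n)B-\ln2$. Hence $W\ge(B-\ln2)/(r+B/n)$, which proves the lemma. ∎

**Proof of Lemma II.2.** Let $V_0:=0$ and $V_t:=(1+V_{t-1})e^{Y_t}$. Under $\mathbb P_\infty$, $V_t-t$ is a supermartingale, and $V_\tau\ge1/\alpha$ on $\{\tau<\infty\}$. Thus $\mathbb E_\infty[\min(\tau,n)]\ge\mathbb P_\infty\{\tau\le n\}/\alpha$. Letting $n\to\infty$ proves the first claim when $\tau$ is almost surely finite, and otherwise it is trivial.

For the second claim, group the scores from time $\nu$ onward into blocks of length $m$. Let $N$ be the first number of blocks whose total reaches $|\ln\alpha|$. Then $N$ is independent of the past, and $(\tau-\nu+1)^+\le mN$. Optional stopping gives $mr\,\mathbb E_\nu[\min(N,n)]\le|\ln\alpha|+mC$. Let $n\to\infty$. ∎

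**Proof of Lemma II.3.** For $P\in\mathcal M_1$, the variational formula for divergence gives
$$D_{Q_\omega}(P)\ge\lambda\,\mathbb E^P[A|\omega]-\ln\mathbb E_0[e^{\lambda A}|\omega].$$
Average over $\omega$, and use $\mathbb E^P[A]\ge\eta$ and Jensen's inequality. ∎

**Proof of Lemma II.4.** Let $\phi(L,z):=L\ln z-z+1$. We record two facts.

(a) If $P_0(C)>0$, then $\int_C\phi(L,z)\,dP_0$ is uniquely maximized at $z=P(C)/P_0(C)$. The sum of these maxima over the cells of a partition is the divergence of that partition.

(b) If $z<z'$, then $\phi(L,z')-\phi(L,z)$ has the sign of $L-\theta$, where $\theta:=(z'-z)/(\ln z'-\ln z)\in(z,z')$.

Put $z_j:=PQ(j)/P_0Q(j)$ for the symbols of positive probability. Then $D_Q(P)=\mathbb E_0[\phi(L(X),z_U)]$. Assign each $x$ to the smallest $z_j$ that maximizes $\phi(L(x),z_j)$. This does not decrease the expectation, and by (b) the cells have the required form. Now apply (a). ∎

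**Proof of Lemma III.3.** We solve a finite game, show that its least favorable distribution has a strictly increasing likelihood ratio, and deduce that its optimal mixed strategy can be replaced by a dither.

*Step 1: A finite game.* Divide $[0,1]$ into $n$ equal bins $B_i$, with right endpoints $x_i=i/n$ and masses $p_i:=P_0(B_i)>0$. Write $I_k^{\mathrm S}(y)$ for the value of $I_k^{\mathrm S}$ at mean threshold $y$. Since $\sup_QD_Q(P)$ is convex in $P$, this function is convex. It is finite on $(0,1)$, and hence continuous there. Choose $n$, and then $\epsilon>0$, such that
$$\sum_ip_ix_i<\eta,\qquad I_k^{\mathrm S}(\eta-1/n)\ge I_k^{\mathrm S}-\frac\delta3,\qquad\epsilon\max_i\ln\frac1{p_i}\le\frac\delta3.\tag{11}$$

Let $\Pi$ be the set of partitions of $\{1,\dots,n\}$ into at most $k$ intervals. For a probability vector $q$, put
$$H(C):=q(C)\ln\frac{q(C)}{p(C)},\qquad H(\emptyset):=0,\qquad D_\pi(q):=\sum_{C\in\pi}H(C).$$
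Consider the payoff
$$\Phi(q,\xi):=\sum_{\pi\in\Pi}\xi(\pi)D_\pi(q)+\epsilon D(q\|p).$$
The minimizer chooses $q$ with $\sum_iq_ix_i\ge\eta$, and the maximizer chooses a distribution $\xi$ on $\Pi$. The payoff is continuous, convex in $q$ and linear in $\xi$, so there is a saddle point $(q,\xi)$. Its value $v$ is positive because $q\ne p$. Every $\pi$ in the support of $\xi$ maximizes $D_\pi(q)$ over $\Pi$.

All $q_i$ are positive. Otherwise, in the direction of a strictly positive feasible vector, $\epsilon D(q\|p)$ would have derivative $-\infty$, while the other convex terms have derivatives bounded above.

Put $L_i:=q_i/p_i$. Let $z_\pi(i):=q(C)/p(C)$ for the cell $C\in\pi$ containing $i$, and let $s_i:=\sum_\pi\xi(\pi)\ln z_\pi(i)$. The Karush–Kuhn–Tucker conditions give a $\lambda\ge0$ with
$$s_i+\epsilon\ln L_i=v+\lambda(x_i-\eta)\quad\text{for all }i.\tag{12}$$
Here the constant is identified as $v$ by averaging under $q$ and using complementary slackness. The average of the left side under $p$ is nonpositive by Jensen's inequality. Since $v>0$, it follows that $\lambda>0$.

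*Step 2: $L_i$ is strictly increasing.* Suppose $L_i\ge L_{i+1}$. By (12), $s_i<s_{i+1}$. So some $\pi$ in the support of $\xi$ has $z:=z_\pi(i)<z':=z_\pi(i+1)$, and $i$ and $i+1$ lie in adjacent cells $C$ and $C'$. With $\theta$ as in fact (b) above, either $L_i\ge\theta$ or $L_{i+1}\le\theta$.

In the first case, move $i$ from $C$ to $C'$. With $z$ and $z'$ held fixed, the integral of $\phi$ does not decrease, by (b). Since $L_i>z$, the set $C\setminus\{i\}$ is nonempty and has likelihood ratio less than $z$. By (a), the new partition has strictly larger divergence. This contradicts the optimality of $\pi$. In the second case, move $i+1$ into $C$ and argue in the same way.

*Step 3: A lower bound on $v$.* Let $\hat P$ have density $L_ip_0$ on $B_i$. Its mean is at least $\eta-1/n$. By Step 2 and Lemma II.4,
$$I_k^{\mathrm S}(\eta-1/n)\le\sup_QD_Q(\hat P)=\max_{\pi\in\Pi}D_\pi(q)\le v .$$
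Combining this with (11), (12) and $L_i\le1/p_i$ gives
$$s_i\ge I_k^{\mathrm S}-\frac{2\delta}3+\lambda(x_i-\eta).\tag{13}$$

*Step 4: Replacing $\xi$ by a dither.* This step adapts Hájek's argument for the optimality of systematic sampling [20]. Number the cells of each partition from left to right, starting at $0$. Let $G_i\in[0,k-1]$ be the $\xi$-expected number assigned to the cell containing $i$. Then $G_i$ is nondecreasing in $i$. Let $\pi_\omega\in\Pi$ consist of the level sets of $i\mapsto\lfloor G_i+\omega\rfloor$, and let $\xi'$ be its distribution when $\omega$ is uniform on $[0,1)$.

For $i\le j$, let $\rho_\xi(i,j)$ be the probability that $i$ and $j$ share a cell. The expected number of cuts between them is $G_j-G_i$, so Markov's inequality gives
$$\rho_\xi(i,j)\ge(1-G_j+G_i)^+=\rho_{\xi'}(i,j).\tag{14}$$

For $i<j$, define
$$c_{ij}:=H([i+1,j])+H([i,j-1])-H([i,j])-H([i+1,j-1]).$$
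Telescoping gives $\sum_{i\in C}H(\{i\})-H(C)=\sum_{i<j;\ i,j\in C}c_{ij}$ for every interval $C$. Hence
$$\sum_\pi\xi(\pi)D_\pi(q)=D(q\|p)-\sum_{i<j}c_{ij}\,\rho_\xi(i,j),\tag{15}$$
and the same identity holds for $\xi'$.

We claim that $c_{ij}>0$. For $u,w\in(0,1]$, put
$$y:=uq_i+q([i+1,j-1])+wq_j,\qquad z:=\frac{y}{up_i+p([i+1,j-1])+wp_j}.$$
Step 2 gives $L_i<z<L_j$, and direct differentiation gives
$$-\frac{\partial^2(y\ln z)}{\partial u\,\partial w}=\frac{p_ip_j(z-L_i)(L_j-z)}{y}>0 .$$
The function $y\ln z$ extends continuously to $[0,1]^2$, and its values at the corners are the four terms in $c_{ij}$. So $c_{ij}$ is the integral of this positive expression over $(0,1]^2$, which proves the claim.

Since $\xi$ maximizes the left side of (15), equality must hold in (14) for all $i<j$. The probability that $[i,j]$ is a cell equals
$$\rho(i,j)-\rho(i-1,j)-\rho(i,j+1)+\rho(i-1,j+1),$$
where terms with an index out of range are zero. It is therefore the same under $\xi$ and $\xi'$. The numbers $s_i$ depend on $\xi$ only through these probabilities, so
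$$s_i=\int_0^1\ln z_{\pi_\omega}(i)\,d\omega .\tag{16}$$

*Step 5: A periodic schedule.* Each integrand in (16) is a step function of $\omega$. Choose $m$ so that, for every $i$, its average over $\omega\in\{0,1/m,\dots,(m-1)/m\}$ is within $\delta/3$ of $s_i$. Set $G:=G_i$ on $B_i$.

At time $t$, the message (4) identifies a cell $C$ of $\pi_\omega$, where $\omega=(t\bmod m)/m$. Give it the score $\ln(q(C)/p(C))$, and give unused symbols the score $0$. Then $\mathbb E_\infty[e^{\ell_t(U_t)}]=1$. Since $x\le x_i$ on $B_i$, inequality (5) follows from (13) and (16). ∎
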